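# How Far Filter-wise Training Drifts from Gradient Descent: The Exact Leading Term and the Optimal Rate in the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

LoFT pretrains a convolutional network by repeatedly splitting its filters among workers. For a one-hidden-layer ReLU network with $m$ filters, Wang et al. (2022) bound the squared distance between LoFT and gradient descent by a term of order $m^{-1/4}$ plus a term that grows with the number of rounds. Their bound requires Bernoulli masks and a single local step.

We determine this distance to leading order. Its root mean square equals an explicit function of two kernel matrices, up to an error whose square is $\tilde O(m^{-1/2})$ over bounded training time. This holds for any number of local steps, and for both Bernoulli masks and disjoint partitions. With one local step, the formula stays asymptotically exact for a number of rounds nearly linear in $m$. We also prove that the exponent $1/2$ is optimal: on a two-image dataset, order $\sqrt m$ filters are trapped at a ReLU kink and then released to a random side by the mask noise.

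## 1 Introduction

Finding a lottery ticket (Frankle and Carbin, 2019) usually begins with pretraining a dense network. LoFT (Wang et al., 2022) lowers this cost. Each of $S$ workers trains a random subset of the filters for $\ell$ steps, after which the filters are collected and redistributed. Pruning acts on the weights, so a small training loss is not enough to justify the method. The weights should resemble those of gradient descent (GD).

The main theorem of Wang et al. addresses this point. It bounds the expected squared weight distance after $T$ rounds, plus the accumulated squared output distance, by

$$
O\left(\frac{n^2\sqrt d}{\lambda^2\kappa\, m^{1/4}\sqrt\delta}+\frac{\eta^2T\theta^2(1-\xi)\lambda}{S}\right). \tag{1}
$$

The symbols are defined below. The theorem assumes $\ell=1$, Bernoulli masks, $\eta=O(\lambda/n^2)$ and $m=\Omega(n^4T^2\max\{n,d\}/(\lambda^4\delta^2))$. (The width condition is printed with an undefined $K$, which we read as the number of rounds.) It leaves the following question open:

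> *What is the actual distance between LoFT and GD, including when workers hold disjoint filters and take many local steps?*

**Our approach and contributions.** We split the weight difference along the row space and the null space of the initial Jacobian. The first part is determined by the outputs, which obey a stable recursion. The second is close to a martingale whose variance can be computed exactly. This gives three results.

- We replace (1) by a two-sided estimate with an explicit leading term and a width term of order $m^{-1/2}$. It covers every $\ell$, disjoint partitions, and step sizes up to $1/n$ (Theorem 1).
- For $\ell=1$ and fixed data, we extend the horizon from $T\lesssim\sqrt m$ to $T\le m/\mathrm{polylog}(m)$ (Theorem 2).
- We show that the width term cannot be improved beyond logarithmic factors (Theorem 3).

## 2 Preliminaries

There are $n$ images with labels $y\in\mathbb R^n$. Image $i$ has patches $x_{i1},\dots,x_{ip}\in\mathbb R^d$. Filter $r\in[m]$ has trainable weights $w_r\in\mathbb R^d$ and fixed output weights $a_{rj}$. Its output $\phi_r(w)\in\mathbb R^n$ and its Jacobian $J_r(w)\in\mathbb R^{n\times d}$ are

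$$
\phi_r(w)_i=\sum_{j}a_{rj}\max\{\langle x_{ij},w\rangle,0\},\qquad
J_r(w)_{i,:}=\sum_j a_{rj}\mathbb I\{\langle x_{ij},w\rangle\ge0\}\,x_{ij}^\top .
$$

Note that $\phi_r(w)=J_r(w)w$. As in Wang et al., the full network is $f(W)=\xi\sum_r\phi_r(w_r)$, where $\xi$ is the probability that a given worker holds a given filter. We regard $W$ as a vector in $\mathbb R^{md}$. Norms are Euclidean for vectors and spectral for matrices.

At initialization, write $J_r=J_r(w_{r,0})$ and $\phi_r=\phi_r(w_{r,0})$, and set

$$
J=[J_1\ \cdots\ J_m],\qquad H=JJ^\top,\qquad K=\sum_r\phi_r\phi_r^\top .
$$

## 3 The LoFT Algorithm

Round $t$ draws masks $\mu^s_{r,t}\in\{0,1\}$ for $s\in[S]$, independently over $r$ and $t$. We treat two schemes.

- **(B) Bernoulli.** The entries are independent $\mathrm{Bern}(\xi)$ with $0<\xi<1$.
- **(P) Partition.** Each filter goes to exactly one uniformly chosen worker. Here $S\ge2$ and $\xi=1/S$.

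Let $\omega^s_{r,t}=\mu^s_{r,t}/\max\{1,\sum_{s'}\mu^{s'}_{r,t}\}$. Let $\theta$ be the probability that a filter is held by some worker, so $\theta=1-(1-\xi)^S$ under (B) and $\theta=1$ under (P). Starting from $w_r^{s,0}=w_{r,t}$, a round computes

$$
\begin{aligned}
e^{s,k}&=\sum_r\mu^s_{r,t}\phi_r(w_r^{s,k})-y,\\
w_r^{s,k+1}&=w_r^{s,k}-\eta J_r(w_r^{s,k})^\top e^{s,k}\qquad(0\le k<\ell),\\
w_{r,t+1}&=w_{r,t}+\sum_s\omega^s_{r,t}\,(w_r^{s,\ell}-w_{r,t}).
\end{aligned}\tag{2}
$$

Copies with $\mu^s_{r,t}=0$ affect nothing and are kept only for notation.

The reference trajectory $\hat W_t$ starts at $W_0$ and follows (2) with $\mu$ and $\omega$ replaced by their means $\xi$ and $\theta/S$. For $\ell=1$, it is exactly the GD trajectory of Wang et al. Under (P), it is GD on $\frac12\|f-y\|^2$ with step size $\eta/\xi$, observed every $\ell$ steps. Under (B) with $\ell>1$, each block of $\ell$ GD steps is damped by $\theta$.

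## 4 Theoretical Results

**Assumption 1 (Training Data).** *We have $\|x_{ij}\|\le1$, $|y_i|\le C_0$, and $\lambda:=\lambda_{\min}(\mathbb EH)>0$.*

**Assumption 2 (Initialization).** *Independently, $w_{r,0}\sim\mathcal N(0,\kappa^2I)$ with $0<\kappa\le1$, and $a_{rj}$ is uniform on $\{\pm1/(p\sqrt m)\}$.*

The normalization of Wang et al. implies the patch bound, and $\lambda$ is their $\lambda_0$. Let $h=\min\{\eta\ell,1/\lambda\}$ and $e_t=f(W_t)-y$. We study

$$
\mathcal D_T=\|W_T-\hat W_T\|^2+h\sum_{t<T}\|f(W_t)-f(\hat W_t)\|^2 .
$$

Write $\mathbb E_M$ for expectation over the masks. For $\ell=1$ and $\eta\le 1/n$ we have $h=\eta$, so $\mathbb E_M\mathcal D_T$ is the quantity bounded in (1).

Define the commuting matrices

$$
B=\eta\sum_{k<\ell}(I-\eta\xi H)^k,\qquad Q=I-\theta\xi HB,\qquad \Lambda_t=(I-Q)^2\sum_{k<t}Q^{2k}.
$$

Under (B), put $\beta=\xi(1-\xi)S\operatorname{Var}(\omega^s_{r,t})$ and $\nu=\xi(1-\xi)/S$. Under (P), put $\beta=\xi(1-\xi)$ and $\nu=0$. The leading term is

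$$
\begin{aligned}
V_T={}&\theta(1-\theta)\sum_{t<T}e_0^\top HB^2Q^{2t}e_0+\beta T\operatorname{tr}(HB^2K)\\
&+\nu\operatorname{tr}\Big(K\Big[\xi^{-2}H^{-1}\Lambda_T+\big(\theta(1-\theta)HB^2+hI\big)\sum_{t<T}\Lambda_t\Big]\Big).
\end{aligned}\tag{3}
$$

Throughout, $\delta\in(0,1)$ and $L=\log(3mnpdST\ell/\delta)$. Unless stated otherwise, $c,C>0$ depend only on $\xi$ and $C_0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with either mask scheme and any $\ell,T\ge1$. Put $\rho=L^{3/2}(1/\lambda+\kappa hT)$. Suppose that*

$$
\eta\le\frac1n,\qquad m\ge\max\Big\{S^2,\ \frac{Cn^4\rho^2L^4}{\kappa^2\lambda^2}\Big\}.
$$

*Then, with probability at least $1-\delta$ over the initialization,*

$$
\Big|\sqrt{\mathbb E_M\mathcal D_T}-\sqrt{V_T}\Big|^2\le\frac{Cn^3\rho^3}{\kappa\sqrt m}, \tag{4}
$$

*and*

$$
\beta T\operatorname{tr}(HB^2K)\le V_T\le C\Big[(1-\theta)h\|e_0\|^2+\frac{1-\xi}{S}h^2T\operatorname{tr}(HK)\Big]. \tag{5}
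$$

**Remarks.** The first term of (3) comes from filters that no worker trains in a round. The second comes from differences between the workers' residuals. The third comes from the fluctuation shared by all workers.

GD converges on the time scale $hT\asymp1/\lambda$. For $hT\le1/(\kappa\lambda)$, the required width is $\tilde O(S^2+n^4/(\kappa^2\lambda^4))$ and the right side of (4) is $\tilde O(n^3/(\kappa\lambda^3\sqrt m))$. Up to logarithms, this is the first term of (1) multiplied by $n\sqrt\delta/(\lambda\sqrt d\,m^{1/4})$. That factor is $O(1)$ under the width condition for (1), and it vanishes as $m$ grows.

Theorem 1 also corrects the second term of (1). Take $T=\ell=S=1$, $\xi=\frac12$, $y_i=1$ and $\kappa^2=1/n$. Since $\mathbb E\|f(W_0)\|^2\le1$, we have $V_1\ge\frac14\eta^2e_0^\top He_0\ge c\eta^2\lambda n$ with probability $1-\delta-O(1/n)$. As $m\to\infty$, (1) becomes $O(\eta^2\lambda)$. Its hidden constant must therefore grow at least linearly in $n$.

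For disjoint partitions the formula simplifies and no longer depends on the labels.

**Corollary 1.** *Under (P),*

$$
V_T=(S-1)\,T\operatorname{tr}\Big(H^{-1}\big(I-(I-\eta H/S)^\ell\big)^2K\Big).
$$

*Fix the data, $S$, $T$, $\delta$ and $\eta\le1/n$. Let $\kappa=m^{-1/6}$, and let $\ell$ be at most polynomial in $m$. Then $\mathbb E_M\mathcal D_T=\tilde O(m^{-1/3})$ with probability at least $1-\delta$.*

So with a small initialization, LoFT recovers the weights of GD at a constant step size, even if each worker trains nearly to convergence in every round.

For large $hT$, the error in (4) grows cubically. The next theorem controls long horizons for one local step.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with either mask scheme, $\ell=1$ and $\eta\le1/n$. There are $c,C>0$, depending only on the data, $\kappa$, $S$ and $\xi$, such that the following holds. If $1\le T\le cm/L^6$, then with probability at least $1-\delta$ we have (5), $V_T\ge c\eta^2T$, and*

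$$
\Big|\sqrt{\mathbb E_M\mathcal D_T}-\sqrt{V_T}\Big|^2\le CL^6\Big(\frac1{\sqrt m}+V_T\sqrt{\frac Tm}\Big).
$$

*In particular, for fixed $\eta$ and any sequence $1\le T\le m/(\log m)^{13}$, the ratio $\mathbb E_M\mathcal D_T/V_T$ tends to $1$ in probability.*

Finally, the term $m^{-1/2}$ is necessary.

**Theorem 3.** *Fix either mask scheme. There are a dataset with $n=2$, $p=4$, $d=1$ and constants $\kappa,\tau,c,C>0$ with the following property. Let $\ell=1$, $\eta=1/m$ and $T=\lfloor\tau m\rfloor$. For all large $m$, with probability at least $\frac12$ over the initialization,*

$$
V_T\le\frac Cm\qquad\text{and}\qquad\mathbb E_M\|W_T-\hat W_T\|^2\ge\frac c{\sqrt m}.
$$

On this instance, Theorem 1 gives the matching upper bound $O(m^{-1/2}\log^{9/2}m)$. All proofs are in the appendix.

## 5 Related Work

The closest result is Theorem 1 of Wang et al. (2022), whose model and distance we use. Both mask schemes appear in Liao and Kyrillidis (2022). They allow local steps and prove that the training loss converges to a neighborhood of zero. Shulgin and Richtárik (2023) analyze subnetwork training on quadratics, and Deng et al. (2025) treat smooth objectives. These works study convergence rather than the distance to the GD trajectory.

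Chizat et al. (2025) separate dropout into gradient masking, propagation noise and a penalty, and the same three effects appear in our proof. They and Maass and Chizat (2026) identify scalings in which only gradient masking survives. The latter note that this fails in the tangent kernel scaling. Formula (3) quantifies what remains there.

Our counting of activation changes follows Du et al. (2019) and Song and Yang (2019). Comparing trained weights with a linearized model follows Arora et al. (2019). Lemma 7 is inspired by oscillation inequalities for reflected paths (Dai and Williams, 1995).

ReLU gradient flows are known to be non-unique at kinks (Min et al., 2023), and the selection of solutions by small noise is classical (Bafico and Baldi, 1982). Theorem 3 shows that training from a Gaussian initialization can drive enough filters into this situation to determine the rate in $m$.

## 6 Conclusion and Discussion

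We have identified the leading term of the distance between LoFT and GD, and the optimal exponent of its finite-width correction. We do not claim that the powers of $n$ and $\lambda$ in (4) are optimal. The constants in Theorem 2 depend on the geometry of the patches and may be exponential in $d$. It remains open to extend that theorem to $\ell>1$, and to treat exactly balanced partitions and deeper networks.

## A Detailed Formulation and Tools

We write $O(x)$ for a quantity of norm at most $Cx$. Besides the scalar inequalities of Chernoff, Hoeffding, Bernstein and Doob, we use two published results.

- **Pinelis (1994).** If $M_k$ is a martingale in a Euclidean space with $M_0=0$ and increments of norm at most $b_k$, then $\mathbb P(\max_k\|M_k\|\ge x)\le2\exp(-x^2/(2\sum_k b_k^2))$.
- **Heyde and Brown (1970).** Let $Y_k$ be real martingale differences with $\sum_k\mathbb EY_k^2=1$. The Kolmogorov distance from $\sum_kY_k$ to $\mathcal N(0,1)$ is at most an absolute constant times $\big(\sum_k\mathbb EY_k^4+\mathbb E|\sum_k\mathbb E[Y_k^2\mid\text{past}]-1|^2\big)^{1/5}$.

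Each row of $J_r(w)$ has norm at most $m^{-1/2}$. Hence $\|J_r(w)\|\le\sqrt{n/m}$, $\|H\|\le n$ and $\lambda\le1$.

In both schemes, $\theta\ge\xi$, $\mathbb E\omega^s_{r,t}=\theta/S$ and $\mathbb E(\omega^s_{r,t})^2\le2/(\xi S^2)$. The last bound is immediate under (P). Under (B), with $N\sim\mathrm{Bin}(S-1,\xi)$, it follows from

$$
\mathbb E(\omega^s_{r,t})^2=\xi\,\mathbb E\frac1{(1+N)^2}\le\xi\,\mathbb E\frac2{(1+N)(2+N)}\le\frac2{\xi S^2}.
$$

Thus $\beta,\nu\le2(1-\xi)/S$. Also $\beta>0$, because $\xi<1$.

Suppose $H\succeq\lambda I/2$ and $\eta\le1/n$. Since $I-Q=\theta(I-(I-\eta\xi H)^\ell)$,

$$
0\preceq B\preceq ChI,\qquad0\preceq Q\preceq(1-c\lambda h)I,\qquad\sum_{k<T}\|(I-Q)Q^k\|\le\sum_{k<T}\frac1{k+1}\le L. \tag{6}
$$

Moreover,

$$
\sum_tQ^{2t}\preceq(\theta\xi HB)^{-1},\qquad H^{-1}\Lambda_T\preceq THB^2,\qquad \Lambda_t\preceq I-Q.
$$

The matrix $I-Q$ is bounded above by both $I$ and $ChH$. Substituting these bounds in (3) gives the upper bound in (5). The lower bound holds because all three terms of (3) are nonnegative.

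## B LoFT Near Initialization

Fix a deterministic radius $R$ and put $\varepsilon=2R/\kappa$. In this section we assume

$$
\eta\le1/n,\qquad S^2\le m,\qquad L/\sqrt m\le\varepsilon\le c_0\lambda/n, \tag{7}
$$

where $c_0$ is a sufficiently small constant. **No constant in this section depends on $R$.** Let $\mathcal B=\{W:\max_r\|w_r-w_{r,0}\|\le R\}$.

### B.1 Activation Patterns and Initialization

Let $b_{ri}$ be the fraction of $j\in[p]$ for which $x_{ij}\ne0$ and $|\langle x_{ij},w_{r,0}\rangle|\le R\|x_{ij}\|$.

**Lemma 1.** *With probability at least $1-\delta$:*

1. *$\sum_rb_{ri}\le\varepsilon m$ for every $i$, and $H\succeq\lambda I/2$;*
2. *$\|e_0\|\le C\sqrt{nL}$, $\|W_0\|^2\le CmdL$, and $\max_r\|\phi_r\|\le C\kappa\sqrt{nL/m}$;*
3. *$|\operatorname{tr}K-\mathbb E\operatorname{tr}K|\le Cn\kappa^2\sqrt{L/m}$, and hence $\operatorname{tr}K\le Cn\kappa^2$.*

*Proof.* For a fixed nonzero patch, each filter meets the condition defining $b_{ri}$ with probability at most $\varepsilon/\sqrt{2\pi}$. By Chernoff's inequality, more than $\varepsilon m$ filters do so with probability at most $e^{-c\varepsilon m}$. By (7), $\varepsilon m\ge L/c_0$.

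Entrywise, Hoeffding's inequality gives $\|H-\mathbb EH\|\le Cn\sqrt{L/m}\le\lambda/2$.

For each $i$, the variables $(\phi_r)_i$ are independent, centered and sub-Gaussian with parameter $C\kappa/\sqrt m$. Sub-Gaussian tail bounds for these variables, their sums and the entries of $W_0$ give item 2. Bernstein's inequality for their squares gives item 3. A union bound completes the proof. ∎

Fix such an initialization. Let $\mathcal J_r$ be the convex hull of $\{J_r(w):\|w-w_{r,0}\|\le R\}$, and let $D_r=\max_{A\in\mathcal J_r}\|A-J_r\|$.

For $A\in\mathcal J_r$, row $i$ of $A-J_r$ has norm at most $b_{ri}/\sqrt m$. For $w,w'$ within $R$ of $w_{r,0}$, integrating along the segment gives $\phi_r(w')-\phi_r(w)=A(w'-w)$ for some $A\in\mathcal J_r$. Consequently,

$$
\sum_rD_r^2\le n\varepsilon,\qquad\|f(W)-f(W_0)-\xi J(W-W_0)\|\le\varepsilon R\sqrt{nm}\quad(W\in\mathcal B). \tag{8}
$$

### B.2 Masked Kernels

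Put $\zeta_t^s=\sum_r(\mu^s_{r,t}-\xi)\phi_r$ and $\bar\zeta_t=\frac1S\sum_s\zeta^s_t$. Let $Z=C\kappa\sqrt{nL}$ with $C$ sufficiently large.

**Lemma 2.** *With mask probability at least $1-e^{-20L}$, the following hold for all $t<T$ and all $s$.*

**(M1)** *For each of the choices $c_r=\mu^s_{r,t}$ and $c_r=S\omega^s_{r,t}$, and all $A_r,A'_r\in\mathcal J_r$,*

$$
\Big\|\sum_rc_rJ_rJ_r^\top-(\mathbb Ec_1)H\Big\|\le\frac{CnL}{\sqrt m},\qquad\Big\|\sum_rc_rA_r(A_r')^{\top}-(\mathbb Ec_1)H\Big\|\le Cn\varepsilon .
$$

**(M2)** *$\|\zeta^s_t\|\le Z$. If $W_t\in\mathcal B$, then in round $t$ also $\|e^{s,0}-e_t-\zeta_t^s\|\le\varepsilon Z$.*

*Proof.* The $c_r$ are independent, lie in $[0,S]$, and satisfy $\mathbb Ec_r^2\le C$. Bernstein's inequality bounds each entry of $\sum_r(c_r-\mathbb Ec_r)J_rJ_r^\top$ by $C(\sqrt{L/m}+SL/m)\le CL/\sqrt m$. It also gives

$$
\sum_rc_rb_{ri}\le C(\varepsilon m+SL)\le C\varepsilon m.
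$$

Entry $(i,i')$ of $A_r(A_r')^{\top}-J_rJ_r^\top$ is at most $(b_{ri}+b_{ri'})/m$ in absolute value. This proves (M1).

For (M2), apply Pinelis' inequality conditionally on the past. For $\zeta^s_t$, the squared increment bounds sum to at most $\operatorname{tr}K$. For

$$
e^{s,0}-e_t-\zeta^s_t=\sum_r(\mu^s_{r,t}-\xi)\big(\phi_r(w_{r,t})-\phi_r\big),
$$

they sum to at most $nR^2$. Take a union bound. ∎

The reference trajectory satisfies (M1) and (M2) deterministically, with $\zeta=0$. Lemmas 3 and 4 therefore apply to it as well.

Write $\tilde\omega=\omega-\theta/S$, and let $\Pi=J^\top H^{-1}J$ be the projection onto the row space of $J$. For $z=(z^s)_s$ with $z^s\in\mathbb R^n$, define

$$
\Phi_t(z)=\Big(J_r^\top\sum_s\tilde\omega^s_{r,t}z^s\Big)_{r\in[m]}.
$$

Under (M1),

$$
\|\Phi_t(z)\|\le C\max_s\|H^{1/2}z^s\|,\qquad\|\Pi\Phi_t(z)\|\le\frac{CnL}{\sqrt{\lambda m}}\max_s\|z^s\|. \tag{9}
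$$

To see this, let $H^s=\sum_r\omega^s_{r,t}J_rJ_r^\top$, so that $H^s\preceq2H/S$. Jensen's inequality gives

$$
\sum_r\Big\|J_r^\top\sum_s\omega^s_{r,t}z^s\Big\|^2\le\sum_s(z^s)^{\top}H^sz^s,
$$

which yields the first bound. The second follows from $\Pi\Phi_t(z)=J^\top H^{-1}\sum_s(H^s-\theta H/S)z^s$.

### B.3 One Round

Let $E_t=\|e_t\|+Z$. Let $q_t^s=\eta\sum_{k<\ell}e^{s,k}$, computed in round $t$.

**Lemma 3.** *There is a constant $C_*$ with the following property. Suppose that (M1) and (M2) hold in round $t$, and that*

$$
\max_r\|w_{r,t}-w_{r,0}\|+C_*\sqrt{n/m}\,hE_t\le R.
$$

*Then every filter moves by at most $C_*\sqrt{n/m}\,hE_t$ in this round, and*

$$
w_{r,t+1}-w_{r,t}=-J_r^\top\sum_s\omega^s_{r,t}q^s_t+O(D_rhE_t), \tag{10}
$$

$$
Hq_t^s=HB(e_t+\zeta^s_t)+O(n\varepsilon hE_t), \tag{11}
$$

$$
e_{t+1}=Qe_t-(I-Q)\bar\zeta_t+g_t,\qquad\|g_t\|\le Cn\varepsilon hE_t. \tag{12}
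$$

*Proof.* We show by induction that $\|e^{s,k}\|\le2(1-\eta\xi\lambda/4)^kE_t$. The case $k=0$ follows from (M2).

If the bound holds through step $k$, then $\eta\sum_{j\le k}\|e^{s,j}\|\le C_*hE_t$. So the local iterates through step $k+1$ lie in $\mathcal B$. By (M1) with $c_r=\mu^s_{r,t}$,

$$
e^{s,k+1}=(I-\eta\xi H)e^{s,k}+\eta g^{s,k},\qquad\|g^{s,k}\|\le Cn\varepsilon\|e^{s,k}\|.
$$

For small $c_0$ this closes the induction. The movement bound and (10) follow, since $\sum_s\omega^s_{r,t}\le1$.

Let $B_k=\eta\sum_{i<k}(I-\eta\xi H)^i$, so that $\|HB_k\|\le1/\xi$. Summing the recursion gives

$$
q_t^s=Be^{s,0}+\eta\sum_{k<\ell}B_{\ell-1-k}\,g^{s,k}.
$$

Together with (M2) and $\|HB\|\le Cnh$, this proves (11).

Finally, for some $A_r\in\mathcal J_r$,

$$
e_{t+1}-e_t=-\xi\eta\sum_{s,k,r}\omega^s_{r,t}A_rJ_r(w_r^{s,k})^\top e^{s,k}=-\frac{\theta\xi}S\sum_sHq^s_t+O(n\varepsilon hE_t).
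$$

The last step uses (M1) with $c_r=S\omega^s_{r,t}$. Substituting (11) gives (12). ∎

### B.4 Residual Dynamics

Define

$$
v_0=0,\qquad v_{t+1}=Qv_t-(I-Q)\bar\zeta_t,\qquad\bar e_t=Q^te_0+v_t,\qquad\gamma_t=e_t-\bar e_t.
$$

For the reference trajectory, put $\hat\gamma_t=f(\hat W_t)-y-Q^te_0$. Then

$$
f(W_t)-f(\hat W_t)=v_t+\gamma_t-\hat\gamma_t. \tag{13}
$$

**Lemma 4.** *If the hypotheses of Lemma 3 hold in all rounds before $t$, then*

$$
\max\{E_t,\|\bar e_t\|+Z\}\le(1-c\lambda h)^t\|e_0\|+CLZ,\qquad\gamma_t=\sum_{k<t}Q^{t-1-k}g_k .
$$

*Proof.* By (6), $\|v_k\|\le LZ$ for $k\le t$. By (12), $e_{k+1}-v_{k+1}=Q(e_k-v_k)+g_k$, which gives the formula for $\gamma_t$. Since $n\varepsilon\le c_0\lambda$, it also gives

$$
\|e_{k+1}-v_{k+1}\|\le(1-c\lambda h)\|e_k-v_k\|+C\lambda hLZ.
$$

Iterating proves the bound. ∎

### B.5 The Comparison Process

Let $X_t=\Phi_t\big((B(\bar e_t+\zeta^s_t))_s\big)$, and define

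$$
\mathcal Y=\xi^{-2}v_T^\top H^{-1}v_T+\Big\|\sum_{t<T}X_t\Big\|^2+h\sum_{t<T}\|v_t\|^2 .
$$

**Lemma 5.** $\big|\sqrt{\mathbb E_M\mathcal Y}-\sqrt{V_T}\big|\le Cn\kappa hT/\sqrt m$.

*Proof.* In block $r$ of $X_t$, delete the summand $(\mu^s_{r,t}-\xi)\phi_r$ from each $\zeta^s_t$. Call the result $X'_t$. Since $\sum_s|\tilde\omega^s_{r,t}|\le2$,

$$
\|X_t-X'_t\|\le Ch\sqrt{n/m}\,\sqrt{\operatorname{tr}K}\le Cn\kappa h/\sqrt m .
$$

In block $r$ of $X_t'$, the centered weights $(\tilde\omega^s_{r,t})_s$ are independent of the vectors they multiply. So the $X'_t$ are martingale differences. For a single filter, in both schemes,

$$
\sum_{s,s'}\operatorname{Cov}(\omega^s,\omega^{s'})=\theta(1-\theta),\qquad\sum_{s,s'}\operatorname{Cov}(\omega^s,\omega^{s'})\operatorname{Cov}(\mu^s,\mu^{s'})=\beta .
$$

It follows that

$$
\mathbb E_M\|X'_t\|^2=\theta(1-\theta)\,\mathbb E_M[\bar e_t^\top HB^2\bar e_t]+\beta\operatorname{tr}(HB^2K)-\beta\sum_r\|J_r^\top B\phi_r\|^2 .
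$$

The $\bar\zeta_t$ are independent and centered, with covariance $\nu K$. Hence $\mathbb E_Mv_t=0$, and $\mathbb E_M[v_t^\top Av_t]=\nu\operatorname{tr}(KA\Lambda_t)$ whenever $A$ is a function of $H$.

Thus, with $X'$ in place of $X$, the mean of $\mathcal Y$ is exactly $V_T-\beta T\sum_r\|J_r^\top B\phi_r\|^2$. The subtracted term is at most $CTn^2\kappa^2h^2/m$. The triangle inequality in $L^2$ finishes the proof. ∎

The next lemma converts pathwise estimates into an unconditional expectation.

**Lemma 6.** *Let $\mathcal E=\bigcap_{t<T}\mathcal E_t$, where $\mathcal E_t$ is determined by the masks through round $t$, and suppose $\mathbb P_M(\mathcal E^c)\le2e^{-20L}$. Suppose that $\hat W_t\in\mathcal B$ for all $t\le T$, and that $W_t\in\mathcal B$ on $\bigcap_{k<t}\mathcal E_k$. Suppose also that on $\mathcal E$, for a deterministic $\Delta$,*

$$
\Big\|(I-\Pi)(W_T-\hat W_T)+\sum_{t<T}X_t\Big\|\le\Delta, \tag{14}
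$$

$$
\lambda^{-1}\big(\|\gamma_T-\hat\gamma_T\|+\varepsilon R\sqrt{nm}\big)^2+h\sum_{t<T}\|\gamma_t-\hat\gamma_t\|^2\le\Delta^2. \tag{15}
$$

*Then $\big|\sqrt{\mathbb E_M\mathcal D_T}-\sqrt{V_T}\big|\le C\big(\Delta+(1+n\kappa hT)/\sqrt m\big)$.*

*Proof.* Let $U=W_T-\hat W_T$. The numbers $\sqrt{\mathcal D_T}$ and $\sqrt{\mathcal Y}$ are, respectively, the norms of

$$
\Big(H^{-1/2}JU,\ (I-\Pi)U,\ \big(\sqrt h\,(f(W_t)-f(\hat W_t))\big)_{t<T}\Big)
$$

and

$$
\Big(\xi^{-1}H^{-1/2}v_T,\ -\sum_{t<T}X_t,\ (\sqrt h\,v_t)_{t<T}\Big).
$$

By (8) and (13)–(15), these vectors differ by at most $C\Delta$ on $\mathcal E$. In view of Lemma 5, it remains to show that $\mathbb E_M[(\mathcal D_T+\mathcal Y)\mathbb I_{\mathcal E^c}]\le C/m$.

For every mask, $\|\zeta^s_t\|\le C\sqrt{nm}$ and $\|v_t\|\le CT\sqrt{nm}$. Also $hn\le\ell$ and $1/\lambda\le\sqrt m$. Hence $\mathcal Y\le Ce^{5L}$ surely.

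For $\mathcal D_T$, let $u$ collect the filters held by one worker, and let $A$ be their current Jacobian. The worker's output is $Au$, and $\eta\|A\|^2\le1$. Therefore

$$
\|u-\eta A^\top(Au-y)\|^2\le\|u\|^2-2\eta\langle Au,Au-y\rangle+\eta\|Au-y\|^2\le\|u\|^2+\eta\|y\|^2 .
$$

So $\|u\|^2$ grows by at most $C\ell$ in a round. By convexity,

$$
\|W_{t+1}\|^2-\|W_t\|^2\le\sum_{s,r}\omega^s_{r,t}\big(\|w_r^{s,\ell}\|^2-\|w_{r,t}\|^2\big).
$$

This has two consequences.

- Surely, $\|W_{t+1}\|^2\le(S+1)\|W_t\|^2+CS\ell$.
- Given the past and the mask of worker $s$, the vector $w^{s,\ell}$ is determined and $\omega^s_{r,t}$ has mean $\mu^s_{r,t}\theta/(S\xi)$. Hence $\mathbb E_M[\|W_{t+1}\|^2\mid\text{past}]\le\|W_t\|^2+C\ell$.

Up to the start of the first round in which $\mathcal E_t$ fails, $\|W_t\|^2\le CmdL$. Use the sure bound in that round and the conditional bound afterwards. This gives

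$$
\mathbb E_M[\|W_t\|^2\mathbb I_{\mathcal E^c}]\le Ce^{2L}\,\mathbb P_M(\mathcal E^c)\qquad(t\le T).
$$

Since $\|f(W)\|^2\le n\|W\|^2$ and $\hat W_t\in\mathcal B$, we get $\mathbb E_M[\mathcal D_T\mathbb I_{\mathcal E^c}]\le Ce^{3L}\mathbb P_M(\mathcal E^c)\le C/m$. ∎

## C Proof of Theorem 1

Take $R=C_1n\rho/\sqrt m$, and let $\mathcal E_t$ be the event that (M1) and (M2) hold in round $t$. The width condition, with its constant chosen after $C_1$, gives (7) and $n\varepsilon L^2\le\lambda$.

**Weight perturbation.** As long as Lemma 3 has applied in all earlier rounds, Lemma 4 gives

$$
h\sum_{k\le t}\big(E_k+\|\bar e_k\|\big)\le C\big(\|e_0\|/\lambda+hTLZ\big)\le C\sqrt n\,\rho. \tag{16}
$$

The constant does not depend on $C_1$. For large $C_1$, the hypothesis of Lemma 3 therefore holds in round $t$ too, provided $\mathcal E_t$ holds. By induction, both trajectories remain in $\mathcal B$ as Lemma 6 requires.

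**Outputs.** Work on $\mathcal E$. By (12) and (16), $\sum_t\|g_t\|\le Cn^{3/2}\varepsilon\rho$. Lemma 4 and (6) then give

$$
\max_{t\le T}\|\gamma_t\|+\lambda h\sum_{t<T}\|\gamma_t\|+\frac1L\sum_{t<T}\|HB\gamma_t\|\le Cn^{3/2}\varepsilon\rho, \tag{17}
$$

and the same holds for $\hat\gamma_t$. Also $\varepsilon R\sqrt{nm}\le Cn^{3/2}\varepsilon\rho$. The left side of (15) is therefore at most $Cn^3\varepsilon^2\rho^2/\lambda\le Cn^2\varepsilon\rho^2$.

**Null space.** Sum (10) over $t$, and use (8) and (16):

$$
W_T-W_0=-\sum_t\Phi_t(q_t)-\frac\theta SJ^\top\sum_{t,s}q^s_t+O(n\sqrt\varepsilon\rho). \tag{18}
$$

The same holds for $\hat W_T$ without the first sum, since $\tilde\omega=0$ there. The projection $I-\Pi$ removes the middle term.

By (9) and (11),

$$
\|\Phi_t(q_t)-X_t\|\le C\lambda^{-1/2}\big(n\varepsilon hE_t+\|HB\gamma_t\|\big),\qquad
\|\Pi X_t\|\le C\lambda^{-1/2}n\varepsilon h\big(\|\bar e_t\|+Z\big).
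$$

By (16) and (17), these sum over $t$ to at most $CL\lambda^{-1/2}n^{3/2}\varepsilon\rho\le Cn\sqrt\varepsilon\rho$.

Thus (14) and (15) hold with $\Delta=Cn\sqrt\varepsilon\rho$, which also dominates $(1+n\kappa hT)/\sqrt m$. Since $\varepsilon=2C_1n\rho/(\kappa\sqrt m)$, Lemma 6 gives (4). Inequality (5) was proved in Appendix A. ∎

*Proof of Corollary 1.* In (3), substitute $\theta=1$, $\nu=0$, $\beta=(S-1)/S^2$ and $B=SH^{-1}(I-(I-\eta H/S)^\ell)$. This gives the formula, and hence $V_T\le CSTn\kappa^2/\lambda$. With $\kappa=m^{-1/6}$, we have $\rho=O(\log^{3/2}m)$, and the width condition holds for large $m$. Both $\kappa^2$ and $1/(\kappa\sqrt m)$ equal $m^{-1/3}$, so (4) gives the claim. ∎

## D Proof of Theorem 2

Constants in this section may depend on the data, $\kappa$, $S$ and $\xi$. Appendix C bounded a filter's displacement by its path length. For longer horizons we need cancellation between steps, even when activation patterns change.

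### D.1 An Oscillation Inequality

**Lemma 7.** *There is $\Gamma$, depending only on the patches, with the following property. Suppose that $w_{k+1}=w_k-J_r(w_k)^\top(P_{k+1}-P_k)$ for $k<t$, and that $\|P_k\|\le b$ for $k\le t$. Then $\|w_t-w_0\|\le\Gamma b/\sqrt m$.*

*Proof.* Put $\alpha=2b\sqrt{n/m}$, which bounds the length of every step. Say that a patch $x$ *switches* on an interval of indices if $\mathbb I\{\langle x,w_k\rangle\ge0\}$ is not constant there.

We prove the following by induction on $j$: if the switching patches span a space of dimension at most $j$, then the path on that interval has diameter at most $\Gamma_j\alpha$. For $j=0$, the Jacobian is constant and the steps telescope, so $\Gamma_0=1$ works.

Now let the span $U$ have dimension $j\ge1$. The difference of any two transposed Jacobians on the interval has range in $U$. The projection of the path onto $U^\perp$ therefore telescopes and has diameter at most $\alpha$.

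Let $s_0>0$ be the least singular value among all linearly independent families of normalized patches. Put $G=\Gamma_{j-1}+1$. Let $k'$ be the first index at which the projection of $w_k$ onto $U$ has norm greater than $\sqrt d\,G\alpha/s_0$, if there is one.

Consider the switching patches whose hyperplanes lie within $G\alpha$ of $w_{k'}$. They cannot span $U$, because a basis among them would bound that projection by $\sqrt d\,G\alpha/s_0$.

We claim that $\|w_k-w_{k'}\|\le\Gamma_{j-1}\alpha$ for all later $k$ in the interval. If this holds through $k-1$, then the path from $k'$ through $k$ stays within $G\alpha$ of $w_{k'}$. Only the patches just considered can switch on $[k',k]$. The statement for dimension $j-1$ then gives the claim at $k$.

So the points before $k'$ have projection onto $U$ of norm at most $\sqrt d\,G\alpha/s_0$. The remaining points lie within $G\alpha$ of $w_{k'-1}$, or of $w_{k'}$ if $k'$ is the first index. In every case $\Gamma_j=1+2(1+\sqrt d/s_0)G$ works. Take $\Gamma=2\sqrt n\,\Gamma_d$. ∎

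### D.2 Weight Perturbation over Long Horizons

Redefine $\rho=L^2(1+\eta\sqrt T)$, and take $R=C_1\rho/\sqrt m$. We choose $C_1$ first, and then the constant in $T\le cm/L^6$. Since $\varepsilon\le CC_1L^2\sqrt{T/m}$, we may assume (7), $\varepsilon C_1\le1$ and $n^2p\varepsilon\le\lambda/4$. Constants in this subsection do not depend on $C_1$.

While Lemma 3 applies, Lemma 4 gives

$$
E_t+\|\bar e_t\|\le CL^{3/2},\qquad\|\gamma_t\|\le C\varepsilon L^{3/2}. \tag{19}
$$

Write $e^s_t$ for $e^{s,0}$ in round $t$, so that $q_t^s=\eta e_t^s$. Define

$$
e_t^{s,r}=e_t^s-(\mu^s_{r,t}-\xi)\phi_r(w_{r,t}),\qquad\bar e_t^{s,r}=\bar e_t+\zeta_t^s-(\mu^s_{r,t}-\xi)\phi_r .
$$

Neither vector depends on the round-$t$ masks of filter $r$. In $\mathcal B$, the subtracted terms are $O(\sqrt{L/m})$. Under (19) and (M2),

$$
\|e_t^{s,r}\|\le CL^{3/2},\qquad\|e_t^{s,r}-\bar e_t^{s,r}\|\le C\varepsilon L^{3/2}.
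$$

Replace each of $e_t^{s,r}$ and $e_t^{s,r}-\bar e_t^{s,r}$ by zero whenever it violates its bound. This preserves independence from the round-$t$ masks of filter $r$. After this truncation,

$$
\eta\sum_{k<t}\sum_s\tilde\omega^s_{r,k}e_k^{s,r}\qquad\text{and}\qquad\eta\sum_{k<t}\sum_s\tilde\omega^s_{r,k}\big(e_k^{s,r}-\bar e_k^{s,r}\big)
$$

are martingales with bounded increments. By Pinelis' inequality, with probability at least $1-e^{-20L}$, their norms are at most $C\rho$ and $C\varepsilon\rho$, respectively, for all $r$ and all $t\le T$. Let $\mathcal E_t$ require (M1) and (M2) in round $t$, together with these two bounds at time $t+1$.

We show by induction that, on $\bigcap_{k<t}\mathcal E_k$, every filter is within $R/2$ of its initial value through time $t$. Assume this through time $t-1$. For large $C_1$, (19) shows that Lemma 3 applies in all rounds before $t$. So $W_t\in\mathcal B$, and no truncation has occurred.

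For $k\le t$, put

$$
P_{r,k}=\sum_{j<k}\sum_s\omega^s_{r,j}q^s_j=\bar P_k+M_{r,k},\qquad M_{r,k}=\sum_{j<k}\sum_s\tilde\omega^s_{r,j}q^s_j .
$$

The vector $\bar P_k$ does not depend on $r$. The first martingale bound gives $\|M_{r,k}\|\le C\rho+C\eta T\sqrt{L/m}\le C\rho$.

Call filter $r$ *safe* if $b_{ri}=0$ for all $i$. At most $np\varepsilon m$ filters are unsafe. A safe filter has constant Jacobian in $\mathcal B$, so $w_{r,k}-w_{r,0}=-J_r^\top P_{r,k}$. Hence

$$
e_k-e_0=-\xi\sum_{r\text{ safe}}J_rJ_r^\top(\bar P_k+M_{r,k})+O(\varepsilon C_1\rho).
$$

We have $\sum_{r\text{ safe}}J_rJ_r^\top\succeq\lambda I/4$, and $\|e_k-e_0\|\le C\rho$ by (19). It follows that $\|\bar P_k\|\le C\rho$. Therefore $\|P_{r,k}\|\le C\rho$ for every filter, safe or not.

Because $\ell=1$, each filter follows the recursion in Lemma 7 with $P_k=P_{r,k}$. That lemma gives $\|w_{r,t}-w_{r,0}\|\le C\Gamma\rho/\sqrt m$, which is at most $R/2$ for large $C_1$. This closes the induction. The same argument, with $M_{r,k}=0$, applies to $\hat W_t$.

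### D.3 Completing the Proof

Work on $\mathcal E$. For an unsafe filter, both $w_{r,T}-w_{r,0}$ and $J_r^\top P_{r,T}$ are $O(\rho/\sqrt m)$. Thus (18) holds for both trajectories with error $O(\sqrt\varepsilon\rho)$. The second martingale bound, (9) and (19) give

$$
\Big\|\sum_t(\Phi_t(q_t)-X_t)\Big\|+\sum_t\|\Pi X_t\|\le C\varepsilon\rho+\frac{CL^{5/2}\eta T}{\sqrt m}.
$$

By (19), the left side of (15) is at most $C\varepsilon^2(\rho^2+\eta TL^3)$. This is at most $C\varepsilon\rho^2$, because $\sqrt{T/m}\le1/L$. Lemma 6 now yields

$$
\Big|\sqrt{\mathbb E_M\mathcal D_T}-\sqrt{V_T}\Big|^2\le C\Big(\varepsilon\rho^2+\frac{L^5\eta^2T^2}m\Big)\le CL^6\Big(\frac1{\sqrt m}+\eta^2T\sqrt{\frac Tm}\Big).
$$

Finally, $\mathbb E\operatorname{tr}K=\kappa^2\sum_{i,j}\|x_{ij}\|^2/(2p^2)>0$. Lemma 1 and (5) give $V_T\ge\beta\eta^2T\lambda\operatorname{tr}(K)/2\ge c\eta^2T$. This proves the stated inequality. The limit follows by taking $\delta=1/m$. ∎

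## E Proof of Theorem 3

Constants in this section may depend on the instance and the mask scheme.

### E.1 The Instance

Take $1\times1$ filters and the unit-norm images

$$
x_1=\tfrac1{\sqrt2}(1,-1,0,0),\qquad x_2=\tfrac12(1,-1,1,-1).
$$

Direct computation gives

$$
\mathbb EH=\frac1{32}\begin{pmatrix}1&1/\sqrt2\\1/\sqrt2&1\end{pmatrix},\qquad\mathbb EK=\kappa^2\,\mathbb EH .
$$

Let $\psi=\frac14(1/\sqrt2,1)^\top$. A filter whose four output weights are all positive has $\phi_r(w)=|w|\psi/\sqrt m$. Define

$$
G(u)=\psi^\top\exp(-\theta\xi Hu)\,e_0.
$$

The vector $\psi$ has a nonzero component along both eigenvectors of $\mathbb EH$. We can therefore choose $y$, with $|y_i|\le1$, so that for $H=\mathbb EH$ and $e_0=-y$,

$$
G(u)=\alpha\big(2e^{-b_+u}-e^{-b_-u}\big),\qquad\alpha>0,\quad b_+>b_->0 .
$$

This function has exactly one zero, which is simple. Let $\tau$ be twice that zero. For all $(H,e_0)$ in a fixed neighborhood of $(\mathbb EH,-y)$, the function $G$ has a zero $u_*\in[\tau/4,3\tau/4]$, and

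$$
c\le\frac{G(u)}{u_*-u}\le C\qquad(u\in[0,\tau],\ u\ne u_*). \tag{20}
$$

Since $\mathbb E\|f(W_0)\|^2\le2\kappa^2$, we can fix $\kappa$ small enough that this neighborhood has probability at least $3/4$ for large $m$.

Call a filter *marked* if its four output weights are positive and $|w_{r,0}|\le c_1/\sqrt m$. The constant $c_1$ is chosen below. With probability $1-o(1)$, at least $c\sqrt m$ filters are marked and $c\le\psi^\top K\psi\le C$.

Intersect these events with the event of Lemma 1, using $\delta=1/10$ and the radius from Appendix C. The intersection has probability at least $1/2$. Fix an initialization in it. By (5), $V_T\le C/m$.

We may also assume that no filter ever equals zero. For fixed masks and output weights, each update is piecewise affine, with invertible linear parts $I+O(1/m)$. It therefore preserves absolute continuity of the law of $W_t$, and there are only finitely many mask sequences.

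### E.2 Dynamics of a Marked Filter

Fix a marked filter $r$ and put $z_t=m^{3/2}w_{r,t}$. Then $|z_0|\le c_1m$, and

$$
z_{t+1}=z_t-\operatorname{sign}(z_t)F_t,\qquad F_t=\psi^\top\sum_s\omega^s_{r,t}e^s_t . \tag{21}
$$

With mask probability $1-o(1)$, Appendix C gives $W_t\in\mathcal B$ and $\|\gamma_t\|=O(L^3/\sqrt m)$ for all $t\le T$. Each $v_t$ is a sum of independent centered vectors whose squared bounds add up to $O(T\eta^2\operatorname{tr}K)=O(1/m)$. By Pinelis' inequality and a union bound, $\max_t\|v_t\|=O(\sqrt{L/m})$ with probability $1-o(1)$. Also $\|Q^t-\exp(-\theta\xi Ht/m)\|=O(1/m)$.

Thus, with probability $1-o(1)$, for all $t\le T$,

$$
W_t\in\mathcal B,\qquad|\psi^\top e_t-G(t/m)|\le m^{-2/5}. \tag{22}
$$

Put $N=\lceil m^{2/3}\rceil$, $t_1=\lfloor u_*m\rfloor-N$, $t_2=\lfloor u_*m\rfloor+N$ and $\sigma^2=(\beta+\theta^2\nu)\psi^\top K\psi$. When (22) holds at time $t$,

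$$
F_t=\Big(\sum_s\omega^s_{r,t}\Big)\psi^\top e_t+\sum_s\omega^s_{r,t}\sum_{r'\ne r}(\mu^s_{r',t}-\xi)\,\psi^\top\phi_{r'}(w_{r',t})+O\big(\sqrt{L/m}\big).
$$

Given the past, the middle term is centered and, by Hoeffding's inequality, has bounded fourth moment. Its conditional variance is $\sigma^2+o(1)$. This follows from

$$
\sum_{s,s'}\mathbb E[\omega^s\omega^{s'}]\operatorname{Cov}(\mu^s,\mu^{s'})=\beta+\theta^2\nu,\qquad \sum_{r'}\|\phi_{r'}(w_{r',t})-\phi_{r'}\|^2\le2R^2=o(1).
$$

Writing $\bar F_t=\mathbb E[F_t\mid\text{past}]$, we obtain, uniformly,

$$
\begin{gathered}
\bar F_t=\theta G(t/m)+O(m^{-2/5}),\qquad\mathbb E[F_t^4\mid\text{past}]\le C,\\
\operatorname{Var}(F_t\mid\text{past})=\sigma^2+o(1)\quad(t_1\le t<t_2).
\end{gathered}\tag{23}
$$

From the first time (22) fails, continue (21) with $F_t=\theta G(t/m)\pm\sigma$, using independent fair signs and $\operatorname{sign}(0)=1$. The modified process satisfies (23) at all times. It agrees with the original process with probability $1-o(1)$, so we analyze it instead.

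Since $N/m\gg m^{-2/5}$, (20) and (23) give a constant $c'>0$ such that, for all admissible $k$,

$$
\sum_{t=t_1-k}^{t_1-1}\bar F_t\ge\frac{2c'k^2}m,\qquad-\sum_{t=t_2}^{t_2+k-1}\bar F_t\ge\frac{2c'k^2}m,\qquad\sum_{t=t_1}^{t_2-1}|\bar F_t|\le C\sqrt N .
$$

For a sufficiently large constant $A_0\ge1$, each of the following events has probability at least $3/4$:

$$
\sum_{t=t_1-k}^{t_1-1}F_t\ge\frac{c'k^2}m-A_0\sqrt N\quad\text{for all }0\le k\le t_1, \tag{24}
$$

$$
-\sum_{t=t_2}^{t_2+k-1}F_t\ge\frac{c'k^2}m-A_0\sqrt N\quad\text{for all }0\le k\le T-t_2. \tag{25}
$$

For (25), this holds conditionally on any history up to time $t_2$.

To see this, split the values of $k$ into blocks $[(2^j-1)N,(2^{j+1}-1)N]$. Since $N^2/m\ge\sqrt N$, a violation in block $j$ requires the martingale $\sum_t(F_t-\bar F_t)$ to oscillate by at least $\sqrt N\,(A_0+c'(2^j-1)^2)$. This must happen on a fixed interval of length at most $2^{j+1}N$. By Doob's inequality, the total probability is at most

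$$
C\sum_{j\ge0}\frac{2^j}{(A_0+c'(2^j-1)^2)^2},
$$

which tends to zero as $A_0\to\infty$.

### E.3 Capture, Release and Escape

Choose $b\in\{\pm1\}$ with $b\,\hat w_{r,T}\le0$. This choice depends only on the initialization.

**Capture.** By (21), $|z_{t+1}|=\big||z_t|-F_t\big|$. Suppose (24) holds. If $F_t\le|z_t|$ for all $t<t_1$, then

$$
|z_{t_1}|\le c_1m-c't_1^2/m+A_0\sqrt N.
$$

The right side is negative for $c_1=c'\tau^2/32$ and large $m$, which is impossible. So there is a last $t<t_1$ with $F_t>|z_t|$. At that time $|z_{t+1}|\le F_t$, and (24) gives $|z_{t_1}|\le\max_t|F_t|+A_0\sqrt N$.

The fourth moment bound gives $\mathbb P(\max_t|F_t|>\sqrt N)\le CT/N^2=o(1)$. Hence $|z_{t_1}|\le2A_0\sqrt N$ with probability at least $1/2$.

**Release.** Condition on such a history up to time $t_1$. Then

$$
z_{t_2}=-\sum_{t=t_1}^{t_2-1}\operatorname{sign}(z_t)(F_t-\bar F_t)+O(\sqrt N).
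$$

By (23) and the Heyde–Brown bound, the sum divided by $\sigma\sqrt{2N}$ is within $o(1)$ of a standard normal in Kolmogorov distance, uniformly in the history. Since $\sigma\ge c$, the event $b\,z_{t_2}\ge2A_0\sqrt N$ has conditional probability at least $c$.

**Escape.** If $b\,z_{t_2}\ge2A_0\sqrt N$ and (25) holds, induction on $k$ in (21) gives

$$
b\,z_{t_2+k}\ge A_0\sqrt N+c'k^2/m>0.
$$

Since $T-t_2\ge\tau m/5$, we obtain $b\,z_T\ge cm$.

Combine the three stages and subtract the $o(1)$ probability that the process was modified. Every marked filter then satisfies $|w_{r,T}-\hat w_{r,T}|\ge c/\sqrt m$ with probability at least $c$. Summing over the at least $c\sqrt m$ marked filters gives

$$
\mathbb E_M\|W_T-\hat W_T\|^2\ge\frac{c}{\sqrt m}.\qquad∎
$$
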